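\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{terminology}[theorem]{Terminology}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Short proofs of PDE constraints for neural networks]{Short proofs of the PDE constraints on functions computed by neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Filom, Kording and Farhoodi showed that the smooth functions computed by a fixed feedforward network obey a common algebraic partial differential equation (PDE) in two situations:
\begin{enumerate}
\item every node has fewer inputs than the network;
\item there are at least two inputs, and every node applies an activation function to a weighted sum.
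\end{enumerate}
We prove both statements at once, with the chain rule and one comparison of dimensions: the products of distinct partial derivatives are too numerous to be linearly independent. No lemma on algebraic dependence is needed. The resulting PDE has degree at most one in each derivative and depends only on the numbers of inputs and nodes. We also give a one-page proof of their converse for tree architectures in the second situation, using two elementary changes of variables.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
A neural network builds a function of many variables from simpler pieces. When the pieces are smooth, the way they are assembled forces relations among the partial derivatives of the output, and a function that violates one of these relations cannot be computed by the network. The main theorem of \cite{FKF} says that such relations exist for every architecture of the two kinds listed in the abstract. Our aim is to simplify its proof. We do so by looking for a relation of a special shape, which can already be seen in the smallest case.

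\begin{example}\label{basic}
Let $F(x,y,z)=g(f(x,y),z)$, where $g=g(u,z)$. The chain rule gives
$$
F_xF_{yz}=g_u\,g_{uz}\,f_x\,f_y=F_yF_{xz}.
$$
This is the familiar constraint of \cite{Buck} and \cite[Example 1.1]{FKF}. We read it as a \emph{linear} relation between two products of \emph{distinct} derivatives of $F$. For a large network it is not practical to find such a relation by inspection. However, $m$ derivatives have $2^m$ products of this kind, and we shall see that the chain rule expands all of them in fewer than $2^m$ monomials.
\end{example}

\subsection{Statements of main results}

\begin{terminology}\leavevmode
\begin{itemize}
\item A \textbf{network} is a finite directed acyclic graph with one output. Its sources carry labels from $x_1,\dots,x_n$, possibly with repetitions. The other vertices are the \textbf{nodes}. Placing a smooth function at each node and composing gives a function $F(x_1,\dots,x_n)$, defined on an open set.
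\item We write $\partial_i=\partial/\partial x_i$, $F_i=\partial_iF$, $F_{ij}=\partial_i\partial_jF$, and so on. For a multi-index $\alpha$, the derivative $\partial^\alpha F$ has order $|\alpha|$.
\item An \textbf{algebraic PDE} is an equation $\Phi\big((\partial^\alpha F)_{1\leq|\alpha|\leq r}\big)=0$, where $\Phi$ is a non-zero polynomial with constant coefficients. Neither $F$ itself nor the coordinates may appear in it.
\end{itemize}
\end{terminology}

The next statement contains Theorems 1.4 and 1.5 of \cite{FKF}. The last sentence is an addition that comes with our proof.

\begin{theorem}\label{main}
Let $n\geq2$ and $N\geq1$. There is an algebraic PDE $\Phi=0$, depending only on $n$ and $N$, that is satisfied by every function computed by a network with $n$ distinct inputs and $N$ nodes in either of the following ways:
\begin{enumerate}
\item each node has fewer than $n$ inputs and applies an arbitrary smooth function;
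\item each node has any number of inputs and applies a function $\mathbf y\mapsto\sigma(\langle\mathbf w,\mathbf y\rangle)$, with its own weights $\mathbf w$ and its own smooth activation function $\sigma$.
\end{enumerate}
One can take $\Phi$ to have integer coefficients and degree at most one in each variable.
\end{theorem}

Biases are absorbed into the activation functions. If $n=1$, case (1) allows only constant functions, and these satisfy $F_1=0$.

\subsection{Related work}\label{related}
A function of $n$ variables has on the order of $r^n$ derivatives up to order $r$, and a function of fewer variables has $O(r^{n-1})$. The use of this gap against superpositions goes back to Hilbert and Ostrowski; see \cite{Ostrowski,Vitushkin}. It drives the proof in \cite{FKF}, and ours as well. In \cite{FKF} it is used, separately for each of the two cases, to produce more polynomials than indeterminates. A lemma \cite[Lemma 2.1]{FKF} then shows that these polynomials are algebraically dependent. That lemma requires either dimension theory or a further asymptotic count, in a second parameter. We use the fact that the gap is large, whereas the lemma uses only that it is positive. After a short bound on degrees in the chain rule, one inequality in one parameter replaces the three counts. The original proof is already short, so this is a saving of steps rather than a new mechanism. The device of finding a relation by counting square-free products is not ours: it is known from lower bounds in algebraic complexity theory; see \cite[Chapter 9]{BCS} and \cite{BH}.

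A different route is to eliminate the node functions one at a time. Beloshapka \cite[\S\S1.3--1.5]{Beloshapka} does this for holomorphic superpositions, developing a construction that he credits to Stepanova. His result is finer, since the equation stays non-trivial on a prescribed family of exponential sums. The method requires a vector field adapted to each node, a lemma excluding rational first integrals, and an induction on both nodes and monomials. None of these is needed below.

For trees with distinct inputs, the constraints can be written down and are also sufficient. The case of arbitrary node functions is treated in \cite{FFJK}. The case of activation functions is the other principal theorem of \cite{FKF}, and we reprove it too. As in that paper, a \emph{sub-tree} consists of a node and all its descendants, so a single leaf is not a sub-tree. A \emph{box} is a product of open intervals. An activation function need only be defined on an open interval containing the values of its argument.

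\begin{theorem}[{\cite[Theorem 1.13]{FKF}}]\label{tree}
Let $\mathcal T$ be a rooted tree with leaves $x_1,\dots,x_n$. Every function $F$ computed on $\mathcal T$ by smooth node functions $\mathbf y\mapsto\sigma(\langle\mathbf w,\mathbf y\rangle)$ satisfies the following constraints, in which indices may coincide.
\begin{itemize}
\item If no sub-tree contains $x_k$ together with exactly one of $x_i,x_j$, then
\begin{equation}\label{A}
F_{ik}F_j=F_{jk}F_i.
\end{equation}
\item If $x_i,x_{i'}$ lie in one sub-tree and $x_j,x_{j'}$ in another, and the roots of the two sub-trees have the same parent, then
\begin{equation}\label{B}
F_j^2\,\big(F_iF_{ii'j'}-F_{ii'}F_{ij'}\big)=F_i^2\,\big(F_jF_{ji'j'}-F_{ji'}F_{jj'}\big).
\end{equation}
\end{itemize}
Conversely, let $F$ be smooth on a box $B$ and satisfy these constraints. Assume also that
\begin{itemize}
\item[$(*)$] whenever a node has leaves among its children, the first derivatives of $F$ with respect to those leaves have no common zero in $B$.
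\end{itemize}
Then $F$ is computed on $\mathcal T$ by such node functions throughout $B$.
\end{theorem}

Equation \eqref{B} is the third-order constraint of \cite{FKF} with the terms common to both sides cancelled. The original proof of the converse starts at the root. It builds potentials for vector fields, and needs three auxiliary lemmas, among them the connectedness of the level sets of tree functions \cite[Lemmas 3.1, 3.2 and 3.7]{FKF}. We start at the leaves, where the only changes of variables needed are linear or univariate. These take boxes to boxes, so the integrability conditions and the study of curved level sets disappear. Our linear step is the convexity argument of \cite[Lemma 3.2]{FKF} with extra variables present. Our univariate step adapts the classical proof of Saint-Robert's criterion $(\log|F_x/F_y|)_{xy}=0$ for functions $\sigma(f(x)+g(y))$; compare \cite{Buck}.

\subsection{Outline of the paper}
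Theorem \ref{main} is proved in \S\ref{existence}. The two changes of variables are illustrated in \S\ref{toy} and used in \S\ref{trees} to prove Theorem \ref{tree}. The two proofs are independent, and neither relies on a result cited above. We conclude in \S\ref{conclusion}.

\section{Existence of PDE constraints}\label{existence}

\begin{proof}[Proof of Theorem \ref{main}]
List the outputs $u_1,\dots,u_N=F$ of the nodes in an order in which they can be computed. In both cases of the theorem,
$$
u_v=f_v(z_{v,1},\dots,z_{v,n-1}),
$$
where $f_v$ is smooth and each $z_{v,k}$ is a linear combination of $x_1,\dots,x_n,u_1,\dots,u_{v-1}$. (The function $f_v$ may ignore some of its arguments.) Call all the coefficients of these combinations \emph{weights}, including those that are zero.

Put $t_{v,\beta}=(\partial^\beta f_v)(z_{v,1},\dots,z_{v,n-1})$, so that $t_{v,0}=u_v$. With $e_k$ the $k$th unit multi-index, the chain rule reads
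\begin{equation}\label{chain}
\partial_i\,t_{v,\beta}=\sum_{k=1}^{n-1}t_{v,\beta+e_k}\,\partial_iz_{v,k}.
\end{equation}
Here $\partial_iz_{v,k}$ is a weight plus a sum of terms $(\text{weight})\cdot\partial_it_{v',0}$ with $v'<v$. By induction on $v$, the right side of \eqref{chain} therefore expands into products of at most $2v$ factors: one $t_{v,\beta+e_k}$, some weights, and some $t$'s of order one. Apply this rule repeatedly to $F=t_{N,0}$. For $1\leq|\alpha|\leq r$, it expresses $\partial^\alpha F$ as an integer polynomial $P_\alpha$ of degree at most $2Nr$ in the weights and the $t_{v,\beta}$ with $1\leq|\beta|\leq r$. The rule depends only on $n$ and $N$, so the same polynomials $P_\alpha$ serve for every $F$.

Let $r$ grow, with $n$ and $N$ fixed. There are $m=\binom{r+n}{n}-1\sim r^n/n!$ multi-indices $\alpha$, and the $P_\alpha$ involve $s=O(r^{n-1})$ indeterminates. For each of the $2^m$ sets $S$ of these multi-indices, form the product $\prod_{\alpha\in S}P_\alpha$. All these products lie in the space of rational polynomials of degree at most $2Nrm$ in $s$ indeterminates. For large $r$, the dimension of that space is at most
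\begin{equation}\label{count}
(2Nrm+1)^s=2^{O(r^{n-1}\log r)}<2^m.
\end{equation}
Hence $\sum_Sc_S\prod_{\alpha\in S}P_\alpha=0$ for some integers $c_S$, not all zero, and every $F$ satisfies
$$
\sum_Sc_S\prod_{\alpha\in S}\partial^\alpha F=0.
$$
Different sets $S$ give different monomials in the derivatives, so this PDE is non-trivial.
\end{proof}

\begin{remark}
Theorem \ref{main} makes no claim about the order of the PDE, but the proof gives one. For fixed $n$ and $r\geq N\geq2$ we have $s=O(Nr^{n-1})$, so \eqref{count} holds for some $r=O(N\log N)$. In case (1) this exceeds the bound $n(N-1)$ of \cite[Corollary 2.2]{FKF} by a logarithmic factor. In return, no derivative appears to a power higher than one.
\end{remark}

\section{A toy example}\label{toy}

We now turn to trees. Two operations will shrink a tree: \emph{merging} sibling leaves into one, and \emph{absorbing} a node whose only child is a leaf.

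\begin{example}
Take $F=(x+2y)^2(z+w)^3$ on the positive orthant. Let the root have two nodes as children, one with leaves $x,y$ and the other with leaves $z,w$. The ratios $F_y/F_x=2$ and $F_w/F_z=1$ tell us to merge the leaves into $a=x+2y$ and $b=z+w$. This leaves $G=a^2b^3$.

The derivative $(\log|G_a/G_b|)_a=-1/a$ involves $a$ alone. Solving $(\log\tau')'=-1/a$ gives a new coordinate $p=\tau(a)=\log a$, which absorbs the node above $a$. In the same way, $q=\log b$ absorbs the node above $b$. The function is now $e^{2p+3q}$, and $p,q$ are siblings that can be merged. Undoing the substitutions gives the representation
$$
F=\exp\big(2\log(x+2y)+3\log(z+w)\big).
$$
\end{example}

\section{Characterizing tree functions}\label{trees}

\begin{proof}[Proof of Theorem \ref{tree}]
Since \eqref{A} is trivial for $i=j$, we take $i\neq j$ in all constraints.

\smallskip\noindent\emph{Necessity.}
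Let $w$ be the lowest common ancestor of $x_i$ and $x_j$. The chain rule gives $F_i=HP$ and $F_j=HQ$, where $P$ and $Q$ are the derivatives of the weighted sum at $w$ with respect to $x_i$ and $x_j$. If $x_i$ is a child of $w$, then $P$ is constant. Otherwise $P$ involves only the leaves of the largest sub-tree containing $x_i$ but not $x_j$. The same holds for $Q$ with $i,j$ exchanged. Thus in \eqref{A} we have $P_k=Q_k=0$, and both sides equal $HH_kPQ$. In \eqref{B} we have $P_{j'}=Q_{i'}=0$, and both sides equal $H^2P^2Q^2(HH_{i'j'}-H_{i'}H_{j'})$.

\smallskip\noindent\emph{Sufficiency.}
We use induction on the number of vertices. If the tree consists of one node and one leaf, take $\sigma=F$. Otherwise one of two cases applies.

\smallskip\noindent\emph{Merging: some node has at least two leaves as children.}
Let $S$ be the set of indices of its leaf children. The vector $V=(F_i)_{i\in S}$ never vanishes, by $(*)$, and every $\partial_kV$ is parallel to $V$, by \eqref{A}. So $V/|V|$ is constant on $B$. After renumbering, $S=\{1,\dots,l\}$, the derivative $F_1$ has no zero, and $F_i=a_iF_1$ for $i\in S$ with constants $a_i$.

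Put $y=x_1+a_2x_2+\dots+a_lx_l$. The map $\pi(x)=(y,x_{l+1},\dots,x_n)$ takes $B$ onto a box. Its fibres are convex, and $dF=F_1\,dy+\sum_{k>l}F_k\,dx_k$ vanishes along them, so $F=G\circ\pi$ for some $G$. Locally, $G$ is obtained from $F$ by freezing $x_2,\dots,x_l$ and translating $x_1$. Hence $G$ is smooth and inherits the hypotheses for the tree with the leaves $x_2,\dots,x_l$ deleted. By induction $G$ is computed on that tree, and substituting the expression for $y$ computes $F$ on $\mathcal T$.

\smallskip\noindent\emph{Absorbing: no two leaves are siblings.}
Now $(*)$ says that no $F_i$ has a zero. In terms of $L^{ij}=\log|F_i/F_j|$, the constraints \eqref{A} and \eqref{B} become
\begin{equation}\label{log}
\partial_kL^{ij}=0\qquad\text{and}\qquad\partial_{i'}\partial_{j'}L^{ij}=0.
\end{equation}
A node $v$ farthest from the root has a single child, which is a leaf, say $x_1$. Let $w$ be the parent of $v$. Form $\mathcal T'$ by deleting $v$ and attaching its leaf to $w$. It suffices to find a coordinate $y=\tau(x_1)$, with $\tau'>0$, in which $F$ satisfies the constraints of $\mathcal T'$. Indeed, the new domain is a box and $(*)$ still holds. So induction computes $F$ on $\mathcal T'$, and we restore $v$ with activation function $\tau$.

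Such a change of coordinate rescales $\partial_1$ by $1/\tau'$. It changes $L^{ij}$ by $\pm\log\tau'(x_1)$ if $1\in\{i,j\}$, and leaves $L^{ij}$ alone otherwise. Every constraint \eqref{log} of $\mathcal T$ survives, because $i'\neq j'$ and because the sub-tree at $v$ excludes the case $k=1\in\{i,j\}$. The only additional constraints of $\mathcal T'$ are those excluded by that sub-tree alone. In the old coordinates they read
\begin{equation}\label{new}
\partial_1L^{1j}=(\log\tau')'(x_1)\qquad\text{for every leaf $x_j\neq x_1$ descending from $w$.}
\end{equation}

If there is no such leaf, take $\tau(x_1)=x_1$. Otherwise, the left side of \eqref{new} is the same for any two such leaves $x_j,x_h$, since \eqref{A} gives $\partial_1L^{jh}=0$. It is also independent of each $x_k$ with $k\neq1$. To see this, suppose first that $x_j$ and $x_k$ lie in one sub-tree whose root is a child of $w$; then \eqref{B} gives $\partial_1\partial_kL^{1j}=0$. In every other case \eqref{A} gives $\partial_kL^{1j}=0$. As $B$ is a box, the left side of \eqref{new} is thus a single smooth function $\varphi(x_1)$, and $\tau'=\exp\int\varphi$ solves \eqref{new}.
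\end{proof}

\section{Conclusion}\label{conclusion}
In both regimes, the existence of a PDE constraint follows from the chain rule and inequality \eqref{count}, and one equation serves all architectures with the same numbers of inputs and nodes. For trees with activation functions, merging and absorbing recover a representation on the whole box: the weights are ratios of first derivatives, and the inner activation functions come from integrals in one variable. We have not addressed the conjectured characterization for general architectures \cite[Conjecture 1.9]{FKF}.

\end{document}
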